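# On Gradient Descent and Its Accelerations for Phase Retrieval from an Optimal Number of Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $x\in\mathbb C^n$ from intensities $y_r=|a_r^*x|^2$ by descent on the least-squares cost. For any fixed signal, we prove that gradient descent from a small random start reaches accuracy $\varepsilon$ in $O(\log(n/\varepsilon))$ iterations using $O(\log n)$ coded diffraction patterns. This number of patterns is optimal in order, and the stepsizes may be chosen adaptively from a fixed interval. The same guarantee holds for restarted nonlinear conjugate gradient (NCG) and LBFGS methods. For gradient descent from a random start as large as the signal, $O(\log^3n)$ patterns suffice. The convergence results also hold for complex Gaussian sampling, with $n$ samples in place of each pattern. The main tool is a data-dependent norm in which the gradient concentrates uniformly.

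## I. Introduction

Detectors in crystallography and diffraction imaging record intensities and lose phases. The resulting generalized phase retrieval problem asks for $x\in\mathbb C^n$, up to a global phase, given
$$y_r=|a_r^*x|^2,\qquad r=1,\dots,m. \tag{1}$$
Two sampling models are standard. In the Gaussian model the $a_r$ are independent. In the coded diffraction pattern (CDP) model one records the Fourier intensities of $x$ through $L$ random masks. Then $m=nL$, but the data contain only $L$ independent blocks.

For convex methods the required number of masks is known. PhaseLift was shown to succeed with $O(\log^4n)$ masks in [2], with $O(\log^2n)$ in [3], and recently with the optimal $O(\log n)$ by Huang and Li [4]. Since it optimizes over $n\times n$ matrices, large problems are usually solved by minimizing
$$f(z)=\frac1{2m}\sum_{r=1}^m\big(|a_r^*z|^2-y_r\big)^2. \tag{2}$$

In the Gaussian model, gradient descent on (2) converges from a spectral start [5], and $f$ has no spurious local minimizers given enough samples [6], [7]. Chen, Chi, Fan and Ma [8] proved convergence from a random start in $O(\log(n/\varepsilon))$ iterations for $m\gtrsim n\log^{13}m$ real Gaussian samples. Their leave-one-out argument relies on independent rows.

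Less is known for CDPs. The guarantee in [5] needs $O(\log^4n)$ masks, a resampled initialization and steps of order $1/n$. Huang and Wang [9] prove fast convergence of Gauss–Newton from a spectral start with $O(\log^6n)$ fixed masks. Cai, Jin, Wu and Xia [10] obtain a benign landscape with $O(\log n)$ masks, after replacing $z$ by a matrix with $O(\log^5n)$ columns.

Li and Zhou [1, Theorem III.7] state that gradient descent converges geometrically from every nonzero start, given $O(n\log n)$ Gaussian samples or $O(\log^3n)$ masks. They leave the convergence of NCG and LBFGS open. Their statement needs a restriction on the start (Proposition III.8). Its proof uses $\operatorname{Re}(x^*h)=\|x\|$ for a unit error direction $h$, which holds only when $h=x/\|x\|$.

In this paper we prove global convergence from a small random start with $O(\log n)$ masks, at a rate independent of $n$. We then extend the result to restarted NCG and LBFGS. To our knowledge, no earlier method was proved to run in nearly linear time at this optimal mask count.

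Several ideas come from earlier work. Stöger and Soltanolkotabi [11] showed that a small start makes gradient descent behave like a power method. Tree expansions of iterative algorithms appear in [12], [13]. Our norm is a trilinear analogue of the construction of Rota and Strang [14]. For large starts we compare two trajectories, as in [15]. The main new ingredient is a tree moment bound for CDPs that holds for every signal and every order up to $L$.

Section II describes the algorithms, Section III states the results, and Section IV discusses their limits. The proofs are in the Appendix.

## II. Gradient Descent and Methods with Memory

### A. The Gradient

We assume $n\ge2$ and normalize $\|x\|=1$. For a general signal, iterates scale by $\|x\|$ and stepsizes by $\|x\|^{-2}$. Define
$$T(u,v,w)=\frac1m\sum_{r=1}^m(a_r^*u)\,\overline{(a_r^*v)}\,(a_r^*w)\,a_r .$$
This map is linear and symmetric in $u,w$, and antilinear in $v$. With the convention $Df(z)h=2\operatorname{Re}(h^*\nabla f(z))$,
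$$\nabla f(z)=T(z,z,z)-T(x,x,z).$$

### B. Algorithms

Gradient descent is the iteration
$$z_{k+1}=z_k-\alpha_k\nabla f(z_k),\qquad 0<\alpha_k\le\tfrac14. \tag{3}$$
We call $S_k=\sum_{i<k}\alpha_i$ the elapsed *time*.

NCG and LBFGS move along real linear combinations of past gradients, so we treat them together. Fix any $\eta\in(0,\frac14]$, $\nu\in(0,1]$, $B\ge1$ and integer $q\ge1$. A *restarted method* repeats the following cycle, beginning at the current point $u_0$.

1. Set $u_1=u_0-\alpha\nabla f(u_0)$ with $\alpha\in[\eta,\frac14]$. Put $s=u_1-u_0$ and $\xi=\nabla f(u_1)-\nabla f(u_0)$.
2. End the cycle if $\operatorname{Re}(s^*\xi)\le\nu\|s\|^2$ or $\min_{c\in\mathbb R}\|\xi-cs\|\le\nu\|s\|$.
3. Otherwise take at most $q$ further steps
$$u_{i+1}=u_i-\sum_{j\le i}c_{ij}\nabla f(u_j),\qquad c_{ij}\in[-B,B],\quad f(u_{i+1})\le f(u_i).$$

Step 3 admits any NCG formula, or the LBFGS recursion on the secant pairs of the cycle, with an Armijo, Wolfe or exact line search. A proposed step that violates its conditions is discarded and ends the cycle.

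The first test in Step 2 is a curvature safeguard in the spirit of [16]. The second discards a nearly collinear secant pair. An exactly collinear pair only rescales the LBFGS matrix.

## III. Theoretical Results

In the Gaussian model the $a_r$ are independent $N(0,I/2)+iN(0,I/2)$ vectors, and we put $L=m/n$. In the CDP model,
$$a_{l,k}^*z=\sum_{t=0}^{n-1}d_l(t)z(t)e^{-2\pi ikt/n},\qquad 1\le l\le L,\quad 0\le k<n.$$
The $d_l(t)$ are independent copies of a variable $d$ that has the same law as $-d$ and satisfies
$$|d|\le M,\qquad \mathbb Ed^2=0,\qquad \mathbb E|d|^2=1,\qquad \mathbb E|d|^4=2.$$
These are the admissible masks of [2]. They include the octanary masks used in [1].

The signal is fixed independently of the sampling vectors. Unless stated otherwise, results apply to both models, and constants $C,K,c$ depend only on $M$ and may change between lines.

In the CDP model $T=L^{-1}\sum_lT_l$, where
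$$T_l(u,v,w)(t_4)=\sum_{t_1-t_2+t_3\equiv t_4\ (n)}d_l(t_1)\overline{d_l(t_2)}d_l(t_3)\overline{d_l(t_4)}\;u(t_1)\overline{v(t_2)}w(t_3). \tag{4}$$
In both models, fourth moments give $\mathbb ET(u,v,w)=(v^*u)w+(v^*w)u$. Setting $\Delta=T-\mathbb ET$, we obtain
$$\nabla f(z)=(2\|z\|^2-1)z-(x^*z)x+E(z),\qquad E(z)=\Delta(z,z,z)-\Delta(x,x,z). \tag{5}$$

### A. Uniform Concentration of the Gradient

The Euclidean norm of $\Delta$ is large when $L$ is logarithmic, as one sees by taking its arguments parallel to $a_1$. We therefore change the norm.

**Definition 1.** The *words* in given vectors $b_i$ are defined recursively. Each $b_i$ is a word of size $0$. If $u,v,w$ are words, then $\Delta(u,v,w)$ is a word of size $|u|+|v|+|w|+1$, where $|\cdot|$ denotes size.

**Lemma III.1 (Moments).** *Let $b_1,b_2,b_3$ be fixed unit vectors, and let $u$ be a word in them of size $1\le N\le\min\{L,10n\}$. Then*
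$$|\mathbb E\,b_3^*u|\le\big(K\sqrt{N/L}\big)^N.$$

**Lemma III.2 (Adapted norm).** *Fix a unit vector $b$ and $\delta\in(0,1]$, and let $L\ge C\delta^{-2}\log n$. With probability at least $1-n^{-10}$ there is a norm $\|\cdot\|_\star$ on $\mathbb C^n$ such that $\|x\|_\star=\|b\|_\star=1$ and, for all vectors,*
$$\|z\|\le\|z\|_\star\le n^8\|z\|,$$
$$\|\Delta(u_1,u_2,u_3)\|_\star\le\delta\|u_1\|_\star\|u_2\|_\star\|u_3\|_\star, \tag{6}$$
$$\|\Delta(u_1,u_2,u_3)\|\le\delta\|u_i\|\prod_{j\ne i}\|u_j\|_\star,\qquad i=1,2,3. \tag{7}$$

Because these bounds hold for all vectors at once, the iterates and stepsizes may depend on the data.

### B. Global Convergence of Gradient Descent

**Definition 2.** Write $z=\mu x+w$ with $\mu=x^*z$. Let $h(z)=z-e^{i\arg\mu}x$, with $\arg0=0$, and
$$\operatorname{dist}(z,x)=\min_\theta\|z-e^{i\theta}x\|=\|h(z)\|.$$

The next two lemmas are deterministic. They concern (3) and assume a norm as in Lemma III.2.

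**Lemma III.3 (Attracting cone).** *For $\Gamma\ge1$ and $0<\gamma\le1/100$ there are $\delta_0,K>0$, depending only on $\Gamma,\gamma$, with the following property. Suppose $\delta\le\delta_0$, $0<\|z_j\|\le1.1$ and $\|w_j\|_\star\le\Gamma|\mu_j|$. Then these conditions on the iterate persist for $k\ge j$, and*
$$\|w_k\|_\star/|\mu_k|\le\gamma/2+\Gamma e^{-(S_k-S_j)/2}. \tag{8}$$
*Whenever $S_k-S_j\ge K\log(2/|\mu_j|)$, we have $\|h(z_k)\|_\star\le3\gamma$ and*
$$\operatorname{dist}(z_k,x)\le\tfrac1{10},\qquad \operatorname{dist}(z_{k+1},x)\le(1-\alpha_k/2)\operatorname{dist}(z_k,x). \tag{9}$$

**Lemma III.4 (Leaving the origin).** *Let $\delta\le1/100$, and let $v$ be a unit top eigenvector of the Hermitian matrix $Y=T(x,x,\cdot)$. Put $\sigma=\|z_0\|_\star>0$ and $\vartheta=|v^*z_0|/\sigma$, and assume $\sigma\le\vartheta^2/400$. Let $j\le\infty$ be the first index with $\|w_j\|_\star\le|\mu_j|$. For every finite $k\le j$,*
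$$S_k\le K\log(2/\vartheta),\qquad \vartheta\sigma\le\|z_k\|\le\|z_k\|_\star\le128\sigma/\vartheta^2.$$

**Theorem III.5 (Global Convergence).** *Let $z_0=\sigma g$, where $g$ is uniform on the unit sphere of $\mathbb C^n$ and independent of the data. In each of the following cases, the iteration (3) satisfies (9) for every $k$ with $S_k\ge K\log(n/\sigma)$.*

*(a) Let $L\ge C\log n$ and $p\in(0,1)$. With probability at least $1-p-n^{-10}$, the conclusion holds simultaneously for all $0<\sigma\le p/(400n)$ and all stepsize sequences in $(0,\frac14]$.*

*(b) Let $L\ge C\log^3n$. For each fixed $\sigma\in(0,1]$ and each fixed stepsize sequence in $(0,\frac14]$, the conclusion holds with probability at least $1-Kn^{-10}$.*

The norm of the signal need not be known.

**Corollary III.6.** *Let $x\neq0$ have any norm, let $L\ge C\log n$, and put $\bar y=m^{-1}\sum_r y_r$. Use the start $z_0=\sqrt{\bar y}\,g/(600n^4)$ and the constant stepsize $1/(8\bar y)$. With probability at least $1-3n^{-3}$, gradient descent reaches every relative accuracy $\varepsilon\in(0,1)$ in $O(\log(n/\varepsilon))$ iterations. For $L\asymp\log n$ masks, this takes $O(n\log^2n\,\log(n/\varepsilon))$ arithmetic operations.*

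**Remark.**

1. On the event of Lemma III.2, for a small constant $\delta$, Lemmas III.3 and III.4 apply to every $z_0\ne0$ with $400n^{24}\|z_0\|^3\le|v^*z_0|^2$. Thus every direction outside one hyperplane gives a successful start at a small enough scale.
2. The contraction factor claimed in [1] tends to zero as the sample size grows. Such a factor is attainable over two steps. After the initial phase of Theorem III.5(a), alternating the stepsizes $\frac14$ and $1$ eventually contracts the distance by $O(\sqrt{\log n/L})$ per pair. Appendix B gives the proof.

### C. Global Convergence of NCG and LBFGS

**Theorem III.7.** *Given $\eta,\nu,B,q$, there are $C,K,c>0$, depending on these parameters and $M$, such that the following holds. Let $L\ge C\log n$ and $p\in(0,1)$. With probability at least $1-p-n^{-10}$, every restarted method begun at $\sigma g$, with $0<\sigma\le cp/n$, satisfies*
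$$\operatorname{dist}(z_k,x)\le\varepsilon\qquad\text{for all }\varepsilon\in(0,1),\quad k\ge K\log\frac1{\sigma\varepsilon}.$$
*Here $k$ counts individual steps.*

### D. Necessity of the Assumptions

**Proposition III.8.** *Consider the CDP model with octanary masks, and let $e_t$ denote the coordinate vectors.*

*(a) If $x=e_0$ and $z_0\in\mathbb Ce_1$, gradient descent fails for every $L$ and all stepsizes.*

*(b) For any recovery procedure, some $e_t$ is recovered to accuracy $1/2$ with probability at most $2^L/n$.*

So convergence from every nonzero start is impossible, and the order $\log n$ in Theorems III.5(a) and III.7 cannot be lowered. Part (b) adapts the lower bound of [3] to octanary masks.

## IV. Conclusion and Discussion

Gradient descent and restarted NCG and LBFGS recover any fixed signal in logarithmically many iterations from an order-optimal number of masks. They need no truncation, resampling or separate spectral initialization.

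Three questions are not settled here. For a start of unit norm our proof needs $\log^3n$ masks, because the iterates spend time of order $\log n$ near the saddle points. Theorem III.7 does not cover NCG or LBFGS without restarts. Finally, our Gaussian sample size is $O(n\log n)$, so we do not answer the question in [1] of whether $O(n)$ samples suffice.

## Appendix

### A. Lemmas and Proofs

We use Rado's theorem [17]. A finite family of subsets of a vector space has linearly independent representatives, one from each set, if the union of any $k$ of the sets spans a space of dimension at least $k$.

**Proof of Lemma III.1.** Write $T=R^{-1}\sum_{r=1}^RT_r$ with independent, identically distributed terms. Here $R=L$ for CDPs and $R=m$ for Gaussian sampling.

Draw $b_3^*u$ as a tree with one node for each occurrence of $\Delta$. Each node has four *slots*, for its three arguments and its output. There are $N-1$ inner edges. There are also $2N+2$ pendant edges, called *leaves*, each carrying one of the $b_i$.

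Let $\pi$ partition the nodes into blocks of sizes $k_1,\dots,k_\ell$. Place the same copy of $T_1$ at all nodes of a block, using independent copies for different blocks. Let $V(\pi)$ be the expected value of the resulting expression. We first prove
$$|V(\pi)|\le K^N(R/L)^{N-\ell}\prod_ik_i!. \tag{10}$$
Any pairing of all the slots links the edges into closed loops and $N+1$ paths. We call the two leaves at the ends of a path a *couple*.

*Step 1: the CDP model.* Expand by (4). This assigns an index $t_e\in\{0,\dots,n-1\}$ to each edge, subject to $t_1-t_2+t_3-t_4\equiv0\pmod n$ at each node.

By symmetry of $d$, a term has zero expectation unless each index occupies an even number of slots in each block. Call these assignments *even*. Put $\phi(t)^2=\sum_i|b_i(t)|^2$, so that $\sum_t\phi(t)^2=3$. Then
$$|V(\pi)|\le M^{4N}\sum_{t\text{ even}}\ \prod_{e\text{ leaf}}\phi(t_e). \tag{11}$$

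Fix an even $t$ and pair slots of equal index within each block. The two leaves of a couple then have equal indices. We show that only half of the pairs in each block are needed to encode $t$.

Let $W$ be the space of rational edge assignments $s$ satisfying $s_1-s_2+s_3-s_4=0$ at every node. The $2N+1$ argument leaves are free and determine all other edges, so $\dim W=2N+1$. Define $2N+1$ sets of linear functionals on $W$:

- For each node, take all functionals $s_e-s_{e'}$ given by the pairs in its block.
- For each couple, take the coordinate functionals of its two leaves.

To check Rado's condition, choose $a$ nodes and $a'$ couples. Let $W_0$ be the common kernel of their functionals. At every node whose block contains no chosen node, impose the further equation $s_1=s_2$, which forces $s_3=s_4$. This gives a subspace $W_1$ of codimension at most $N-a$ in $W_0$.

On $W_1$, all slots are paired with equal values. Hence the leaves are perfectly matched with equal values, possibly by a new matching. Since $2a'$ leaves vanish, at most $N+1-a'$ matched pairs can be nonzero. Leaves determine all edges, so $\dim W_1\le N+1-a'$. Therefore
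$$\dim W-\dim W_0\ge(2N+1)-(N-a)-(N+1-a')=a+a'.$$

Rado's theorem now gives a basis of the dual of $W$. It consists of exactly $k_i$ pairs from block $i$, for each $i$, and a set $P$ containing one leaf from each couple.

Define the *record* of $t$ to consist of these pairs, the set $P$, and the integer $(t_1-t_2+t_3-t_4)/n\in\{-1,0,1\}$ at each node. Suppose two even assignments have the same record and agree on $P$. Their difference lies in $W$ and is annihilated by the basis, so they are equal. Moreover,
$$\prod_{e\text{ leaf}}\phi(t_e)=\prod_{e\in P}\phi(t_e)^2.$$
Each record therefore contributes at most $3^{N+1}$ to the sum in (11). The number of records is at most
$$3^N2^{2N+2}\prod_i\binom{4k_i}{2k_i}(2k_i-1)!!\le3^N4^{N+1}32^N\prod_ik_i!.$$
This proves (10) for CDPs.

*Step 2: the Gaussian model.* Wick's formula expresses $V(\pi)$ as a sum over pairings within blocks. In a nonzero term, each path contributes a factor of modulus at most one, and each loop contributes $n$.

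Order the blocks so that $k_1\le\dots\le k_\ell$. Build a pairing block by block, always matching the first unmatched slot. A step in block $i$ has at most $4k_i$ choices, and at most one of them closes a loop. Let $c_i$ count the loops closed in block $i$.

Take the forest induced by the first $i$ blocks and identify each block to one vertex. The resulting graph has cycle rank at most $\sum_{j\le i}(k_j-1)$. The loops closed so far are edge-disjoint closed trails in it, so they are independent in its binary cycle space. Thus
$$\sum_{j\le i}c_j\le\sum_{j\le i}(k_j-1)\qquad\text{for every }i. \tag{12}$$

There are at most $4^N$ choices of which steps close loops. For each choice the total contribution is at most
$$\prod_i(4k_i)^{2k_i}\Big(\frac{10n}{k_i}\Big)^{c_i}\le\prod_i(4k_i)^{2k_i}\Big(\frac{10n}{k_i}\Big)^{k_i-1}\le K^Nn^{N-\ell}\prod_ik_i!.$$
The first inequality follows from (12) by summation by parts, since $\log(10n/k_i)$ is nonnegative and nonincreasing. As $R/L=n$, this proves (10).

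*Step 3: centering.* Substitute $\Delta=R^{-1}\sum_r(T_r-\mathbb ET_r)$ at each node. A term has zero expectation if some label $r$ occurs exactly once. Thus only partitions with $\ell\le N/2$ blocks contribute, and each arises from at most $R^\ell$ labelings.

Expand the $N$ differences, representing every $\mathbb ET_r$ by a fresh independent copy. This gives $2^N$ terms $\pm V(\pi')$, with $\pi'$ refining $\pi$. The right side of (10) does not increase under refinement. Finally, counting partitions into ordered lists gives
$$\sum_{\pi\text{ with }\ell\text{ blocks}}\prod_ik_i!=\frac{N!}{\ell!}\binom{N-1}{\ell-1}.$$
Since $N\le L$, we conclude that
$$|\mathbb Eb_3^*u|\le(2K)^N\sum_{\ell\le N/2}\binom{N-1}{\ell-1}(N/L)^{N-\ell}\le(4K)^N(N/L)^{N/2}.\qquad\blacksquare$$

**Proof of Lemma III.2.** Put $J=\lceil\log n\rceil$ and $\epsilon=e^{-8}\delta$. For words $u,v$ in $x,b$ with $j=|u|+|v|+1\le3J+1$, consider
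$$A_1h=\Delta(u,v,h),\qquad A_2h=\Delta(u,h,v).$$
We claim that, with high probability, all these operators satisfy
$$\|A_1\|,\ \|A_2\|\le\epsilon^j. \tag{13}$$

The adjoint of $A_1$ is $\Delta(v,u,\cdot)$. Also $A_2h=Z\bar h$ for a complex symmetric matrix $Z$, so $A_2^2=ZZ^*$. Hence $P_1=A_1^*A_1$ and $P_2=A_2^2$ are positive semidefinite, with norms $\|A_i\|^2$.

Take $a=\lceil J/j\rceil$. Each $P_i^ae_t$ is a word in $x,b,e_t$ of size $N=2aj\in[2J,10J]$. Lemma III.1 and Markov's inequality give
$$\mathbb P(\|A_i\|>\epsilon^j)\le\epsilon^{-N}\,\mathbb E\operatorname{tr}P_i^a\le n\Big(\frac K\epsilon\sqrt{\frac{10J}L}\Big)^N.$$
The base is an arbitrarily small constant when $C$ is large. There are at most $8^k2^{2k+1}$ words of size $k$, and so at most $K^J$ pairs $u,v$. A union bound proves (13) with failure probability at most $n^{-11}$. On this event, induction gives $\|u\|\le\epsilon^{|u|}$ for all words of size at most $3J+1$.

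Let $\Lambda$ be the Euclidean trilinear norm of $\Delta$. Each of the $n^4$ entries of $\Delta$ has variance at most $K/L$. Therefore $\mathbb E\Lambda^2\le\delta^2n^4$, and $\Lambda\le\delta n^8$ except with probability $n^{-12}$.

Define the unit ball of $\|\cdot\|_\star$ as the complex absolutely convex hull of
$$\{\delta^{-|u|}u:\ u\text{ a word},\ |u|\le J\}\ \cup\ \{h:\|h\|\le n^{-8}\}.$$
All generators have Euclidean norm at most one, and $x,b$ are among them. This gives the norm comparisons. It remains to check (6) and (7) on generators.

For (7), if both generators are normalized words, use (13) and the symmetry of $\Delta$. If one lies in the small ball, use $\Lambda n^{-8}\le\delta$.

For (6), if a generator lies in the small ball, (7) bounds the output in Euclidean norm by $\delta n^{-8}$. Otherwise the output equals $\delta\cdot\delta^{-|u|}u$ for a word of size at most $3J+1$. If $|u|\le J$, the normalized word is a generator. If $|u|>J$, its Euclidean norm is at most $e^{-8J}\le n^{-8}$, so it is again a generator. $\blacksquare$

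**Estimates used below.** Projection onto $x^\perp$, denoted $P_\perp$, has $\star$-operator norm at most $2$. By (6) and (7), in either norm,
$$\|E(z)\|_{(\star)}\le\delta(\|z\|_\star^2+1)\|z\|_{(\star)}.$$
With $\lambda=1+\alpha(1-2\|z\|^2)$, one gradient step gives
$$\mu_+=(\lambda+\alpha)\mu-\alpha x^*E(z),\qquad w_+=\lambda w-\alpha P_\perp E(z). \tag{14}$$
If $\|z\|\le1.1$, then $0.64\le\lambda\le1.25$. If also $\delta(\|z\|_\star^2+1)\le\frac14$, then
$$(1-2\alpha)\|z\|\le\|z_+\|\le1.1. \tag{15}$$
The lower bound is immediate from (14). For the upper bound, let $\psi(t)=t(1+2\alpha(1-t^2))$, so that $\|z_+\|\le\psi(\|z\|)+\alpha\|z\|/4$. We have $\psi\le1$ on $[0,1]$ and $\psi\le1.1-0.4\alpha$ on $[1,1.1]$.

The real derivative of the gradient is
$$D\nabla f(z)h=(2\|z\|^2-1)h-(x^*h)x+4\operatorname{Re}(z^*h)z+DE(z)h, \tag{16}$$
where $\|DE(z)h\|\le\delta(3\|z\|_\star^2+1)\|h\|$.

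Finally, put $Hh=h-(x^*h)x+4\operatorname{Re}(x^*h)x$. For $z=x+h$,
$$\nabla f(z)-Hh=2\|h\|^2x+\big(4\operatorname{Re}(x^*h)+2\|h\|^2\big)h+\Delta(h,z,z)+\Delta(x,h,z).$$
Thus, for $\|h\|_\star\le1$ and in either norm,
$$\|\nabla f(x+h)-Hh\|_{(\star)}\le8(\delta+\|h\|_\star)\|h\|_{(\star)}. \tag{17}$$
We may always rotate the phase of $x$ to make $\mu\geq0$. Then $h(z)=\beta x+w$ with $\beta$ real, and $Hh(z)=4\beta x+w$.

**Proof of Lemma III.3.** Under the assumed conditions, $\|z\|_\star\le(1+\Gamma)|\mu|\le1.1(1+\Gamma)$. Choose $\delta_0\le1/100$ so that (15) applies and $\|E(z)\|_\star\le\gamma|\mu|/32$. By (14), the ratio $r=\|w\|_\star/|\mu|$ satisfies
$$r_+\le\frac{\lambda r+\alpha\gamma/16}{\lambda+\alpha(1-\gamma/32)}\le(1-\alpha/2)r+\alpha\gamma/4.$$
This proves persistence and (8). Hence $r\le\gamma$ after a bounded time. During that time $t=|\mu|$ decreases by at most a constant factor, because $t_+\ge(1-\alpha)t$.

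From then on, (14) gives $|t_+-\psi(t)|\le\alpha\gamma t$. For $t\le\frac12$ this implies $t_+\ge(1+\alpha)t$, so $t$ reaches $\frac12$ within time $K\log(2/|\mu_j|)$.

For $t\le1.1$ we have $1-\psi(t)=(1-t)(1-2\alpha t(1+t))$ and $|1-2\alpha t(1+t)|\le1-2\alpha t$. Consequently,
$$|1-t_+|-\gamma/2\le(1-2\alpha t)\big(|1-t|-\gamma/2\big).$$
So $t$ stays at least $\frac12$. After a further bounded time, $|1-t|\le\gamma$ holds permanently, and $\|h(z)\|_\star\le3\gamma$.

For $h=h(z)$ we have $\|h-\alpha Hh\|\le(1-\alpha)\|h\|$. The remainder in (17) is at most $\|h\|/2$, which proves (9). $\blacksquare$

**Proof of Lemma III.4.** Let $\Pi_k=\prod_{i<k}(1+1.1\alpha_i)$. We prove by induction that, for $k\le j$,
$$\|w_k\|_\star\le2\sigma\Pi_k,\qquad |v^*z_k|\ge\vartheta\sigma\Pi_k^{3/2}. \tag{18}$$
Both bounds hold at $k=0$. Assume them for some $k<j$. Then $\|z_k\|_\star\le2\|w_k\|_\star\le4\sigma\Pi_k$. Comparing this with the second bound gives
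$$\Pi_k\le16/\vartheta^2,\qquad \|z_k\|_\star\le64\sigma/\vartheta^2\le0.16. \tag{19}$$
By (14), $\|w_{k+1}\|_\star\le(1+\alpha_k+8\delta\alpha_k)\|w_k\|_\star$, which gives the first bound at $k+1$.

For the second, write $z_{k+1}=(I+\alpha_kY)z_k-\alpha_kT(z_k,z_k,z_k)$. The top eigenvalue of $Y$ is at least $x^*Yx\ge2-\delta$. By (19),
$$\frac{\|T(z_k,z_k,z_k)\|}{\vartheta\sigma\Pi_k^{3/2}}\le\frac{3(4\sigma\Pi_k)^3}{\vartheta\sigma\Pi_k^{3/2}}\le\frac{12288\,\sigma^2}{\vartheta^4}<0.1.$$
Hence $|v^*z_{k+1}|\ge(1+1.8\alpha_k)\vartheta\sigma\Pi_k^{3/2}$. Since $(1+1.1\alpha)^{3/2}\le1+1.8\alpha$ on $[0,\frac14]$, the induction closes.

The lemma follows from (18) and (19), because the last step adds at most $\frac14$ to the time and at most doubles $\|z\|_\star$. $\blacksquare$

### B. Proof of Theorem III.5

**Part (a).** Condition on $g$ and apply Lemma III.2 with $b=g$ and a small constant $\delta$. Since $v$ is independent of $g$,
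$$\mathbb P(|v^*g|^2<p/n)=1-(1-p/n)^{n-1}\le p.$$
Outside these two failure events, Lemma III.4 applies to every permitted $\sigma$ and stepsize sequence. Within time $K\log(1/\sigma)$ it yields an iterate with
$$\|z_j\|\le1,\qquad \|w_j\|_\star\le|\mu_j|,\qquad |\mu_j|\ge\vartheta\sigma/2\ge\sigma^2.$$
Lemma III.3 with $\Gamma=1$ completes the proof.

**Part (b).** If $\sigma\le n^{-11}/400$, use part (a) with $p=n^{-10}$. Assume otherwise, and write
$$g=\zeta x+\sqrt{1-|\zeta|^2}\,b.$$
Here $b\perp x$ is a unit vector independent of $\zeta$, and $\zeta$ has density at most $n/\pi$ on the unit disk.

Choose a large constant $\Gamma$, and then $\delta=c/\log n$ with $c$ small. Condition on $b$ and the sampling vectors, on the event of Lemma III.2. Let $k_1$ be the first index with $S_{k_1}\ge60\log n$. If there is none, the assertion is vacuous. Let $j$ be the first index with $\|w_j\|_\star\le\Gamma|\mu_j|$.

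*Step 1: the two norms stay comparable.* We claim that, for $k\le\min\{j,k_1\}$,
$$\|z_k\|\le1.1,\qquad \|w_k\|_\star\le e^{K\delta S_k}\|w_k\|\le2\|w_k\|.$$
This holds at $k=0$. If it holds at $k<j$, then
$$\|z_k\|_\star\le4\|w_k\|\le4.4,\qquad |\mu_k|\le2.2/\Gamma,\qquad \|E(z_k)\|_\star\le K'\delta\|w_k\|,$$
with $K'$ absolute. By (14),
$$\|w_{k+1}\|_\star\le(\lambda+2K'\alpha_k\delta)\|w_k\|_\star,\qquad \|w_{k+1}\|\ge(\lambda-K'\alpha_k\delta)\|w_k\|.$$
Together with (15) and $\delta S_{k_1}\le61c$, this proves the claim.

If $j\le k_1$, then (15) gives $|\mu_j|\ge\sigma e^{-3S_j}/(1+\Gamma)$, and Lemma III.3 proves the theorem. Call $\zeta$ *bad* if $j>k_1$.

Along a bad trajectory up to $k_1$, (14) gives
$$\|w_+\|\le\|w\|\big(1+\alpha(1.1-2\|w\|^2)\big).$$
The function on the right maps $[0,0.8]$ into itself, and it is at most $(1-0.18\alpha)\|w\|$ when $\|w\|\ge0.8$. Thus $\|w_k\|\le0.8$ once $S_k\ge2$. For large $\Gamma$, we then have $\|z_k\|^2\le0.7$.

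*Step 2: the bad set is small.* Take two bad values $\zeta,\zeta'$. Write the difference of their iterates as $\beta_kx+u_k$, with $u_k\perp x$. Badness implies $|\zeta|,|\zeta'|\le1/\Gamma\le\frac12$, so
$$\|u_0\|\le|\beta_0|=\sigma|\zeta-\zeta'|.$$
Integrating (16) over the segment between the iterates gives
$$\beta_+=(\bar\lambda+\alpha)\beta+e_1,\qquad u_+=(\bar\lambda I-\alpha Q)u+e_2.$$
Here $\bar\lambda$ is the average of $\lambda$, and $Q$ is the average of $u\mapsto4\operatorname{Re}(w^*u)w$. Both errors have size at most $K\alpha(\delta+1/\Gamma)(|\beta|+\|u\|)$.

As a real operator, $Q$ is positive semidefinite, and $\alpha\|Q\|\le1.21\le2\bar\lambda$. Hence $\|\bar\lambda I-\alpha Q\|\le\bar\lambda$. For our choice of $\Gamma$ and $\delta$, the inequality $\|u\|\le|\beta|$ implies
$$|\beta_+|\ge(\bar\lambda+0.9\alpha)|\beta|,\qquad \|u_+\|\le(\bar\lambda+0.1\alpha)|\beta|,$$
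so it persists. The growth factor of $|\beta|$ is always at least $1-\alpha$, and it is at least $1+\alpha/2\ge e^{\alpha/3}$ once $S_k\ge2$. Therefore
$$2.2\ge|\beta_{k_1}|\ge c'n^{20}\sigma|\zeta-\zeta'|$$
for an absolute $c'>0$. The bad set has diameter at most $Kn^{-9}$, and hence probability at most $Kn^{-17}$. $\blacksquare$

**Proof of Corollary III.6.** For CDPs, Parseval's identity shows that $\bar y/\|x\|^2$ is an average of $L$ independent variables in $[0,M^2]$ with mean one. For Gaussian sampling it is an average of $m$ standard exponential variables. Hoeffding's or Bernstein's inequality places it in $[\frac12,2]$ with probability at least $1-n^{-10}$.

After normalization, the stepsize lies in $[\frac1{16},\frac14]$, and $n^{-4}/900\le\sigma\le n^{-4}/400$. Apply Theorem III.5(a) with $p=n^{-3}$. A CDP gradient costs $O(L)$ fast Fourier transforms. $\blacksquare$

**Proof of Remark 2.** Use Lemma III.2 with $\delta\asymp\sqrt{\log n/L}$, and Lemma III.3 with a small constant $\gamma$. For $h=h(z)$ we have $(I-H)(I-H/4)h=0$. By (17), the two steps lead to $x+e$ with
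$$\|e\|_{(\star)}\le K(\delta+\|h\|_\star)\|h\|_{(\star)}.$$
Since $\|h(x+e)\|_\star\le3\|e\|_\star$, the $\star$-error tends to zero. Once it is below $\delta$, each pair contracts the distance by $2K\delta$. $\blacksquare$

### C. Proof of Theorem III.7

We work on the event of Theorem III.5(a), with $\delta$ a sufficiently small constant. Constants may now depend on $\eta,\nu,B,q$.

*Step 1: cycles near a solution.* Suppose a cycle begins at $x+h$, where $h=\beta x+w$, $\beta$ is real, and $\|h\|_\star\le\gamma_1$ for a small constant $\gamma_1$. Induction over its at most $q+1$ steps, using (17), gives
$$u_i-x=\chi_i'\beta x+\chi_iw+e_i,\qquad \|e_i\|_{(\star)}\le\epsilon\|h\|_{(\star)}. \tag{20}$$
The scalars $\chi_i,\chi_i'$ are real and bounded by $K$, and $\epsilon=K(\delta+\gamma_1)$. In particular $\chi_1=1-\alpha$ and $\chi_1'=1-4\alpha$. At the end of the cycle, marked by $+$, we have
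$$w_+=\chi w+P_\perp e. \tag{21}$$

Integrating (17) shows that, for $\|h'\|_\star\le1$,
$$f(x+h')=\operatorname{Re}(h'^*Hh')+O\big((\delta+\|h'\|_\star)\|h'\|^2\big).$$
Put $F=\sqrt f$. For small $\epsilon$, throughout the cycle,
$$\tfrac12\operatorname{dist}(u_i,x)\le F(u_i)\le3\operatorname{dist}(u_i,x).$$
The first step contracts $F$ by $\kappa=1-\eta/2$, and later steps do not increase it. Thus $F_+\le\kappa F$. If $F$ vanishes at the end of a cycle, the method stays at a solution, so assume it does not.

To control the $\star$-norm we must bound $\chi$. Let
$$\theta=\nu/100,\qquad \omega=\max\{\|w\|/F,\theta\}\in[\theta,2].$$

If $\|w\|\le\theta F$, then (17) gives $\xi-4s=3\alpha w+O(\epsilon\|h\|)$ and $\|s\|\ge\alpha\|h\|/2$. Hence $\|\xi-4s\|\le\nu\|s\|$ for small $\epsilon$. The cycle ends after one step, so
$$|\chi|=1-\alpha\le\kappa\le\kappa\,\omega_+/\omega.$$

If $\|w\|>\theta F$, then (21) gives
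$$|\chi|\,\omega F\le\|w_+\|+2\epsilon F\le(\kappa\omega_++2\epsilon)F.$$

In both cases, $|\chi|\le(\kappa+2\epsilon/\theta)\,\omega_+/\omega$. Define $\Phi=\|w\|_\star/\omega+F$. Then
$$\tfrac12\|h\|_\star\le\Phi\le5\|h\|_\star/\theta.$$
By (21), for sufficiently small $\epsilon$,
$$\Phi_+\le(\kappa+6\epsilon/\theta)\Phi\le(1-\eta/4)\Phi.$$
Put $\gamma_0=\theta\gamma_1/10$. Once a cycle begins with $\|h\|_\star\le\gamma_0$, all later cycles begin with $\|h\|_\star\le\gamma_1$, and the error decays geometrically. By (20), the same holds for the intermediate iterates.

*Step 2: earlier cycles have one step.* Choose $\gamma\le\gamma_0/3$ sufficiently small in Lemma III.3, with $\Gamma=1$. We show inductively that a cycle beginning with $\|h(u_0)\|_\star>\gamma_0$ ends after its first step. The preceding iterates then follow (3), so Lemmas III.3 and III.4 apply to them.

If $\|u_0\|_\star\le\frac18$, the segment from $u_0$ to $u_1$ has $\star$-norm at most $\frac14$. By (16), $\operatorname{Re}(s^*\xi)\le0$, and the cycle ends.

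Suppose instead that $u_0=z_k$ and $\|z_k\|_\star>\frac18$. With $j$ as in Lemma III.4, all iterates up to $j$ have $\star$-norm at most $128c$. For small $c$ we therefore have $k>j$, and (14) gives
$$\tfrac18<2|\mu_k|\le256c\,e^{3(S_k-S_j)}.$$
Decreasing $c$ makes $S_k-S_j$ large enough that (8) yields $\|w_k\|_\star\le1.1\gamma$.

Rotate $x$ so that $\mu_k=t>0$. Then $t\ge\frac19$, $|1-t|\ge\gamma_0/2$, and
$$\nabla f(u_0)=2t(t^2-1)x+O(\gamma+\delta)$$
in $\star$-norm. Thus $s/\|s\|=\pm x+O((\gamma+\delta)/\gamma_0)$. The segment from $u_0$ to $u_1$ is bounded in $\star$-norm and lies within $O(\gamma+\delta)$ of $\mathbb Rx$. By (16),
$$\min_{a\in\mathbb R}\|\xi-as\|\le K\frac{\gamma+\delta}{\gamma_0}\|s\|\le\nu\|s\|,$$
so the cycle again ends.

By Lemmas III.3 and III.4, and because $\alpha_k\ge\eta$, the condition $\|h\|_\star\le\gamma_0$ is reached within $K\log(1/\sigma)$ steps. Step 1 completes the proof. $\blacksquare$

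### D. Proof of Proposition III.8

For (a), formula (4) shows that $T(z,z,z)$ and $T(e_0,e_0,z)$ lie in $\mathbb Ce_1$ whenever $z$ does. The iterates never leave this line.

For (b), an octanary variable has only two possible moduli. The data of $e_t$ are determined by $(|d_l(t)|)_{l\le L}$, which takes at most $2^L$ values. Distinct coordinate vectors are at distance $\sqrt2$. So, for fixed masks and fixed internal randomness, a procedure recovers at most $2^L$ of them to accuracy $\frac12$. Averaging over $t$ proves the claim. $\blacksquare$
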